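# Tight Error Bounds on Differentially Private Continual Counting for Large ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deployed private systems use values of $\varepsilon$ far above $1$, whereas the known tight bounds for continual counting assume $\varepsilon\le1$. For larger $\varepsilon$, the lower bound of Henzinger, Upadhyay, and Upadhyay (SODA 2023) decays exponentially in $\varepsilon$, while the error of their Gaussian factorization mechanism decays polynomially. We determine the optimal mean squared error and the optimal $\ell_\infty$-error over all mechanisms, up to absolute constants, for all $\varepsilon\ge1$ and $\delta\le1/2$.

For a stream of $n$ bits there is a sharp threshold at $\varepsilon=\ln n$. Below $(1-\Omega(1))\ln n$, the known mechanisms can be improved only by a constant factor. For $\varepsilon\ge\frac12\ln n$, the optimal error is
$$\Theta\big(\ln(1+ne^{-\varepsilon})\big).$$
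When $\varepsilon-\ln n\to\infty$, randomized response has optimal mean squared error, including the leading constant.

Real-valued streams are strictly harder. For $\varepsilon\ge\frac12\ln n$, their optimal mean squared error is $\Theta(\ln(1+(ne^{-\varepsilon}\ln n)^{2/3}))$. The upper bound adds rare jumps to the Gaussian factorization mechanism, which makes it purely private. Finally, we prove an all-or-nothing threshold at $\varepsilon=d\ln2$ for parity queries on $\{\pm1\}^d$.

## 1 Introduction

In *continual counting*, a mechanism receives a stream $x_1,\dots,x_n$ and releases a private estimate of the running sum in every round. Dwork, Naor, Pitassi, and Rothblum [DNPR10] and Chan, Shi, and Song [CSS11] introduced the problem and the binary mechanism. Fichtenberger, Henzinger, and Upadhyay [FHU23] and Henzinger, Upadhyay, and Upadhyay [HUU23] reduced the error by shaping Gaussian noise with the square root of the counting matrix. The latter work shows that the resulting mean squared error, $\Theta(\ln^2n)$, is optimal for fixed $\varepsilon$ and small fixed $\delta$.

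More recently, Bairaktari, Dahl, and Larsen [BDL26] proved tight bounds on the $\ell_\infty$-error for fixed $\varepsilon<1$. Harrison and Leeman [HL26] determined both errors for all $\varepsilon\le1$ and $\delta\le1/4$.

The two deployments that motivate [HUU23], however, use $\varepsilon=8.9$ and $\varepsilon=19.21$. Such values are comparable to $\ln n$ for realistic stream lengths. The general lower bound of [HUU23, Theorem 4] allows every $\varepsilon>0$, but it is of order $e^{-8\varepsilon}\ln^2n$, while the Gaussian mechanism has error at least of order $\ln^2n/\varepsilon$. Either rate could be closer to the truth, since the optimal error for a single count does decay exponentially [GRS09, GV16]. We close this gap and show the following.

1. The decay is polynomial until $\varepsilon$ approaches $\ln n$. The error then falls linearly, as $\ln n-\varepsilon$, and only afterwards exponentially.
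2. Near and above the threshold, the error of Gaussian matrix mechanisms can be improved by an unbounded factor, and we give optimal mechanisms there.
3. Bits and real numbers separate. At $\varepsilon=\ln n$, the optimal error is $\Theta(1)$ for bits and $\Theta(\ln\ln n)$ for reals. Gaussian matrix mechanisms have mean squared error $\Omega(\ln n)$ for both.

### 1.1 Problem Statement and Our Contributions

Let $A$ be the $n\times n$ lower-triangular all-ones matrix. Its $i$-th column $a_i$ is a unit step at position $i$. A stream is a vector in $\mathcal D^n$, where $\mathcal D$ is $\{0,1\}$, $[0,1]$ or $\mathbb R$. Two streams are *neighbors* if they differ in one coordinate, by at most $1$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-*differentially private* (DP) if
$$\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(x')\in S]+\delta$$
for all neighbors $x,x'$ and all Borel sets $S$. Its mean squared error and its $\ell_\infty$-error are
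$$\sup_x\ \mathbb E\,\tfrac1n\|\mathcal M(x)-Ax\|_2^2\qquad\text{and}\qquad\sup_x\ \mathbb E\,\|\mathcal M(x)-Ax\|_\infty .$$
We write $\mathsf{opt}_{\ell_2^2}(\mathcal D)$ and $\mathsf{opt}_{\ell_\infty}(\mathcal D)$ for the infima of these errors over all $(\varepsilon,\delta)$-DP mechanisms. Our counting mechanisms work online, and our lower bounds hold even if the whole stream is given in advance. Throughout, with $\ln(1/0)=\infty$,
$$L=\ln n,\qquad\Lambda=ne^{-\varepsilon},\qquad u=\min\{L,\ \varepsilon+\ln(1/\delta)\},\qquad\Gamma=1+\frac{Lu}{\varepsilon^2}.$$

#### 1.1.1 Main Result

**Theorem 1.** *For all $n\ge64$, $\varepsilon\ge1$ and $0\le\delta\le1/2$,*
$$\mathsf{opt}_{\ell_2^2}(\{0,1\})=\Theta\big(\Gamma\ln(1+\Lambda)\big),\qquad\mathsf{opt}_{\ell_\infty}(\{0,1\})=\Theta\big(\sqrt\Gamma\,\ln(1+\Lambda)\big),$$
*where the implied constants are absolute.*

There are thus three regimes.

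| Range | Mean squared error | $\ell_\infty$-error | Optimal mechanism |
|---|---|---|---|
| $1\le\varepsilon\le L/2$ | $L^2u/\varepsilon^2$ | $L^{3/2}\sqrt u/\varepsilon$ | Gaussian factorization or binary mechanism |
| $L/2\le\varepsilon\le L-1$ | $L-\varepsilon$ | $L-\varepsilon$ | shallow tree with randomized response |
| $\varepsilon\ge L-1$ | $ne^{-\varepsilon}$ | $ne^{-\varepsilon}$ | randomized response |

Theorem 1 says how far the mechanism of [HUU23] can be improved. With its variance calibrated as in Fact 6 below, it is optimal up to a constant whenever $\varepsilon\le(1-\Omega(1))L$ and $\delta\ge1/n$. When $\varepsilon\ge(1-o(1))L$, every Gaussian matrix mechanism is suboptimal by an unbounded factor, since its mean squared error is $\Omega(L^2/\varepsilon)$ (see Section 2).

The lower bound rests on a deterministic lemma about locating a step. We treat the two errors together, using the following convention:

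- for mean squared error, $p=2$ and $\|z\|$ is the root mean square of the entries of $z$;
- for $\ell_\infty$-error, $p=1$ and $\|z\|=\|z\|_\infty$.

In both cases, the error is $\sup_x\mathbb E\|\mathcal M(x)-Ax\|^p$.

**Lemma 2.** *Let $0<\eta\le1/2$ and $0<\beta\le1$. There are an integer $N\in[(1-\eta)n,n]$ and Borel functions $F_i,c_i:\mathbb R^n\to[0,\infty)$, for $i\in[N]$, such that for all $y,z\in\mathbb R^n$:*

1. *$\sum_iF_i(y)\le1$;*
2. *$F_i(z+ta_i)\ge e^{-c_i(z)}$ whenever $|t|\ge1/3$;*
3. *$\frac1N\sum_ic_i(z)\le\frac C\eta\big(\beta+\|z\|^p\ln\frac4\beta\big)$, where $C$ is an absolute constant.*

In words, suppose a step is placed at a random position on top of an arbitrary unknown vector $z$. A single randomized decoder finds its exact position with probability $e^{-O(1+\|z\|^p)}$, independently of $n$.

#### 1.1.2 Other Contributions

**Contribution 1: The exact constant above the threshold.** Randomized response [War65] is a very poor counting mechanism for small $\varepsilon$. Above the threshold, it is optimal to first order.

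**Theorem 3.** *As $ne^{-\varepsilon}\to0$, uniformly in $n\ge64$ and $0\le\delta\le1/2$,*
$$\mathsf{opt}_{\ell_2^2}(\{0,1\})=(1+o(1))\,(1-\delta)\,\frac{n+1}2\,e^{-\varepsilon}.$$
*Randomized response attains this bound.*

**Contribution 2: Real-valued streams.** In private learning, the stream is real-valued. The Gaussian and Laplace mechanisms treat bits and reals alike, but optimal mechanisms do not.

**Theorem 4.** *Let $\mathcal D$ be $[0,1]$ or $\mathbb R$. For all $n\ge64$, $\varepsilon\ge1$ and $0\le\delta\le1/2$,*
$$\mathsf{opt}_{\ell_2^2}(\mathcal D)=\Theta\Big(\Gamma\ln\big(1+(\Lambda L)^{2/3}\big)\Big),\qquad\mathsf{opt}_{\ell_\infty}(\mathcal D)=\Theta\Big(\sqrt\Gamma\,\ln\big(1+(\Lambda L^{3/2})^{1/2}\big)\Big).$$

Up to an additive constant, the budget needed for constant error is therefore:

- $\ln n$ for bits;
- $\ln n+\ln\ln n$ for reals under mean squared error;
- $\ln n+\frac32\ln\ln n$ for reals under $\ell_\infty$-error.

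**Contribution 3: Parity queries.** The second application in [HUU23] concerns the $q=\binom dw$ parities of degree $w$ on $\{\pm1\}^d$, for which it gives the lower bound $q/(e^{2\varepsilon}-1)^2$. Here we take a dataset to be a finite multiset of points of $\{\pm1\}^d$, of unrestricted size. Neighbors differ by adding or removing a point. Each query sums one parity over the dataset.

**Theorem 5.** *Fix $w\ge1$ and $0<\eta\le1/2$. Let $d$ be sufficiently large and $0\le\delta\le1/2$. If $1\le\varepsilon\le(1-\eta)d\ln2$, the optimal mean squared error for parity queries is*
$$\Theta_{w,\eta}\left(\binom dw\frac{\min\{d,\ \varepsilon+\ln(1/\delta)\}}{\varepsilon^2}\right).$$
*If $\varepsilon\ge d\ln2$, it is $O(2^de^{-\varepsilon})$.*

The error thus drops from $\Theta(d^{w-1})$ to $O(2^{-\eta d})$ as $\varepsilon$ moves from $(1-\eta)d\ln2$ to $(1+\eta)d\ln2$.

### 1.2 Our Techniques

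**Relation to earlier lower bounds.** Proving a lower bound by locating a hidden change is a packing argument [DNPR10, HT10]. Randomized decoders on trees were used by Ghazi, Kamath, Kumar, Manurangsi, and Wu [GKK+23] and in [BDL26].

The closest work is that of Harrison and Leeman [HL26]. They flip a random bit of a random stream, compare summaries of neighboring blocks, and add the clipped comparisons along a path to form a martingale. Our Lemmas 8–10 are variants of these ingredients. Their argument extends to $\varepsilon\le c\ln n$ for a small constant $c$, and we claim no novelty for the counting lower bound in that range.

Their argument cannot reach the threshold, because it loses a constant factor at every level of the tree. Its bound on the probability of a false alarm is never below $n^{-1/44}$. In the version presented by Upadhyay [Upa26], it is never below $n^{-1/2}$. For a mechanism with error $V$, we need $e^{O(V)}/n$.

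**Main result.** The decoder of Lemma 2 weighs each dyadic block by the evidence for a step at all scales inside it, and it *caps* the weight of every block at $1$. Because the weight looks at all scales, a block with no real step has negligible weight. Because of the cap, a block full of false steps costs the true position at most a factor of $2$. The total loss can then be charged to $\|z\|^p$, with no additive term per level.

**Real-valued streams.** For the lower bound, we decode the height of the step as well as its position. For the upper bound, rare uniform jumps hide the height approximately, and the Gaussian factorization hides the remainder. For a single query, the exponent $2/3$ and the idea of combining small noise with rare large noise come from the staircase mechanism of Geng and Viswanath [GV16].

**Outline of the paper.** Section 2 gives preliminaries. Section 3 develops the dyadic statistics, and Section 4 proves Lemma 2. Section 5 proves Theorems 1 and 4. Sections 6 and 7 prove Theorems 3 and 5.

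## 2 Notations and Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We put $\kappa=\frac12+\frac1p$ and
$$\Psi=\Lambda\ \text{ for bits},\qquad\Psi=(\Lambda L^\kappa)^{p/(p+1)}\ \text{ for reals}.$$
Theorems 1 and 4 then state that the optimal error is $\Theta(\Gamma^{p/2}\ln(1+\Psi))$. This quantity is
$$\Theta\big(L\,(Lu/\varepsilon^2)^{p/2}\big)\ \text{ if }\varepsilon\le L/2,\qquad\Theta\big(\ln(1+\Psi)\big)\ \text{ if }\varepsilon\ge L/2.\tag{1}$$

### 2.1 Known Mechanisms

**Fact 6** (Gaussian mechanism [BS16]). *For $\varepsilon>0$ and $0<\delta<1$, adding independent Gaussian noise of variance $2(\varepsilon+\ln(1/\delta))/\varepsilon^2$ to each coordinate of a function of $\ell_2$-sensitivity $1$ is $(\varepsilon,\delta)$-DP.*

**Fact 7** (Binary mechanism [DNPR10, CSS11]; see [BDL26, HL26] for $p=1$). *On real streams of length $m$, the binary mechanism with Laplace noise is $(\varepsilon,0)$-DP and has error $O(\ln^{p+1}(2m)/\varepsilon^p)$. For $p=2$, this bounds the expected squared error in every round.*

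**The square-root factorization** [FHU23, HUU23]. Let $R$ be the lower-triangular Toeplitz matrix with $4^{-k}\binom{2k}k$ on its $k$-th subdiagonal. Then $R^2=A$. Every row and column of $R$ has squared Euclidean norm at most $\gamma:=\sum_{k=1}^n1/k=O(L)$. Hence, for $g\sim N(0,\tau^2\gamma I)$, every entry of $Rg$ has standard deviation $O(\tau L)$. The usual bound on the maximum of $n$ Gaussians then gives, for both values of $p$,
$$\mathbb E\|Rg\|^p=O\big((\tau L^\kappa)^p\big).\tag{2}$$

For comparison, consider any $(\varepsilon,1/2)$-DP Gaussian matrix mechanism with $\varepsilon\ge1$. Let $\nu$ be the ratio of its sensitivity to its standard deviation. If $\nu\ge2$, thresholding halfway between two neighbors gives $1/3\le e^{\varepsilon-\nu^2/8}$. So $\nu^2=O(\varepsilon)$. The lower bound of [HUU23] on the factorization norm of $A$ shows that the mean squared error is $\Omega(L^2/\nu^2)=\Omega(L^2/\varepsilon)$.

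### 2.2 Two Consequences of Differential Privacy

**Group privacy.** Let $\varepsilon\ge1$, and let $j\ge1$ be an integer with $4j\varepsilon\le\varepsilon+\ln(1/\delta)$. Then an $(\varepsilon,\delta)$-DP mechanism is $(j\varepsilon,1/2)$-DP with respect to $j$ changes. Indeed,
$$\delta\sum_{k<j}e^{k\varepsilon}\le\delta e^{j\varepsilon}\le e^{-(3j-1)\varepsilon}\le1/2.$$

**Shifting the error.** The next lemma handles data-dependent mechanisms with no loss in $\varepsilon$. The reduction used in [HUU23] doubles $\varepsilon$, which would move the threshold.

**Lemma 8.** *Let $A$ be any matrix with columns $a_1,\dots,a_m$, and let $\mathcal M$ be $(\varepsilon,\delta)$-DP on $\mathcal D^m$. Let $X$ be uniform on $\mathcal D^m$, and put $Z=\mathcal M(X)-AX$. If $\mathcal D=\{0,1\}$, let $P=\{1,-1\}$. If $\mathcal D=[0,1]$, let $P=\{t_0,t_0-1\}$ for any $t_0\in(0,1)$. Then for every $i$ and every Borel set $S$,*
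$$\Pr[Z+ta_i\in S\text{ for both }t\in P]\le e^\varepsilon\Pr[Z\in S]+\delta.$$

*Proof.* Obtain $X'$ from $X$ by flipping $X_i$ in the first case, and by adding $t_0$ to $X_i$ modulo $1$ in the second. Then $X'$ is uniform, so $Z'=\mathcal M(X')-AX'$ has the same law as $Z$. Moreover, $\mathcal M(X')-AX=Z'+ta_i$ for some $t\in P$. The left side is therefore at most $\Pr[\mathcal M(X')\in AX+S]$. Now apply privacy conditionally on $X$. ∎

## 3 Dyadic Statistics for Detecting a Step

Fix $0<\eta\le1/2$. If $n<4/\eta$, put $h=0$ and $r=n$. Otherwise, choose $h\ge1$ with $\eta n/4<2^h\le\eta n/2$, and put $r=\lfloor n/2^h\rfloor-1$. Let $N=r2^h$. In both cases, $r\le4/\eta$ and $(1-\eta)n\le N\le n$. If $h\ge1$, we also have $N+2^h\le n$.

For $0\le k\le h$, a *block of level $k$* is a set $\{j2^k+1,\dots,(j+1)2^k\}$ with $j\in\mathbb Z$. We write $B^-$ and $B^+$ for the blocks of the same level immediately before and after $B$. The blocks contained in $[N]$ are called *nodes*. They form a forest of $r$ complete binary trees.

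Extend vectors by zero outside $[n]$. Let $\phi_B(y)$ be the mean of $y$ on $B$ if $p=2$, and the maximum of $y$ on $B$ if $p=1$. For a node $B$, define
$$T_B(y)=\begin{cases}y_j-y_{j-1}&\text{if }B=\{j\}\text{ is a leaf},\\ \phi_{B^+}(y)-\phi_{B^-}(y)&\text{otherwise}.\end{cases}$$

Call a leaf *far from $i$* if it is not $\{i\}$. Call any other node $B$ *far from $i$* if $i\notin B^-\cup B\cup B^+$. All descendants of a far node are far. No $T_B$ reads a coordinate beyond $n$, so for $i\in[N]$,
$$T_B(y+ta_i)=\begin{cases}T_B(y)+t&\text{if }i\in B,\\ T_B(y)&\text{if }B\text{ is far from }i.\end{cases}\tag{3}$$
For every node $B$, the map $t\mapsto T_B(y+ta_i)$ is a difference of two nondecreasing $1$-Lipschitz functions. It is therefore $1$-Lipschitz.

**Lemma 9.** *For every $z\in\mathbb R^n$, we have $\sum_B|B|\,|T_B(z)|^p\le Cn\|z\|^p$, where the sum is over all nodes.*

*Proof.* Let $f_k:\mathbb Z\to\mathbb R$ equal $\phi_B(z)$ on each block $B$ of level $k$. Put $d_k=f_k-f_{k+1}$ for $k<h$, and $d_h=f_h$. We claim that
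$$\sum_k\|d_k\|_{\ell_p}^p\le6n\|z\|^p.$$
For $p=2$, the $d_k$ are orthogonal and sum to $z$. For $p=1$, the value $f_k(j)$ is nondecreasing in $k$ and lies in $[-\|z\|,\|z\|]$. Hence $\sum_k|d_k(j)|\le3\|z\|$, and this sum vanishes for $j\notin[2n]$. This proves the claim.

Write $\nabla_kf=f(\cdot+2^k)-f$. The function $d_l$ is constant on blocks of level $l$. So for $k\le l$, the function $\nabla_kd_l$ equals $\nabla_ld_l$ on the last $2^k$ points of each such block, and it vanishes elsewhere. Since $f_k=\sum_{l\ge k}d_l$,
$$\|\nabla_kf_k\|_{\ell_p}\le2\sum_{l\ge k}2^{(k-l)/p}\|d_l\|_{\ell_p}.$$
Young's convolution inequality now gives $\sum_k\|\nabla_kf_k\|_{\ell_p}^p\le Cn\|z\|^p$.

Finally, if $B$ has level $k$ and $j\in B$, then $|T_B(z)|\le|\nabla_kf_k(j)|+|\nabla_kf_k(j-2^k)|$. Raise this to the power $p$ and sum over $j$ and $B$. ∎

We next state the clipped martingale argument of [HL26] in a form that also covers real shifts and parity queries.

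A *test forest* of depth $H\ge1$ for a matrix with columns $a_i$ consists of a set $I$ of column indices and nested partitions $\mathcal P_0,\dots,\mathcal P_H$ of $I$. Each cell of $\mathcal P_{k-1}$ is split into $b$ equal-sized cells of $\mathcal P_k$, called its children. Each child $B$ carries a Borel function $T_B$. Let $B_k(i)$ be the cell of $\mathcal P_k$ containing $i$. We require the following for all $i\in I$, $k\ge1$ and $y$:

- $T_{B_k(i)}(y+ta_i)=T_{B_k(i)}(y)+t$ for all $t$;
- the map $t\mapsto T_B(y+ta_i)$ is $1$-Lipschitz for every child $B$ of $B_{k-1}(i)$, and it is nonincreasing for at least $b/2$ of these children.

**Lemma 10.** *Fix a test forest. Let $Z$ be a random vector, and let $J$ be uniform on $I$ and independent of $Z$. Put $Q=\mathbb E\sum_{k=1}^H|T_{B_k(J)}(Z)|^p$.*

1. *Let $\tau>0$ satisfy $\tau^p\ge160Q/H$. There are Borel sets $E_i$ with $\Pr[Z\in E_J]\ge9/10$, such that $y\in E_i$ and $y+ta_i\in E_i$ together imply $|t|\le48\tau/\sqrt H$.*
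2. *Let $Z$ be as in Lemma 8, with $\mathcal D=\{0,1\}$, $\varepsilon\ge1$ and $\delta\le1/2$. Then $Q+H\ge cH(H/\varepsilon)^{p/2}$.*

*Proof.* Let $\bar T_B$ be $T_B$ clipped to $[-2\tau,2\tau]$, and put
$$U_i(y)=\sum_{k=1}^H\Big(\bar T_{B_k(i)}(y)-\frac1b\sum_{B\text{ child of }B_{k-1}(i)}\bar T_B(y)\Big).$$
For fixed $y$, the terms of $U_J(y)$ are martingale differences. Each lies, conditionally, in an interval of length $4\tau$. By the Azuma–Hoeffding inequality,
$$\Pr\big[|U_J(y)|\ge\lambda\big]\le2\exp\big(-\lambda^2/(8\tau^2H)\big).\tag{4}$$

Suppose that $T_{B_k(i)}(y)$ and $T_{B_k(i)}(y+ta_i)$ both lie in $[-2\tau,2\tau]$ for at least $3H/4$ values of $k$. Then
$$|U_i(y+ta_i)-U_i(y)|\ge H|t|/4.\tag{5}$$
To see this, assume by symmetry that $t>0$. The terms $\bar T_{B_k(i)}$ never decrease, and together they gain at least $3Ht/4$. Each of the $H$ subtracted averages gains at most $t/2$.

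Let $E_i$ be the set of $y$ such that $|U_i(y)|\le6\tau\sqrt H$, and such that $|T_{B_k(i)}(y)|>\tau$ for at most $H/8$ values of $k$. For $(y,i)=(Z,J)$, each of these conditions fails with probability at most $1/20$. This follows from (4) for the first, and from Markov's inequality for the second. If $y$ and $y+ta_i$ both lie in $E_i$, then (5) gives $H|t|/4\le12\tau\sqrt H$. This proves part 1.

For part 2, take $\tau^p=1+160Q/H$. It suffices to show that $\tau^2\ge cH/\varepsilon$, so we may assume $48\tau\le\sqrt H$. Since $\tau\ge1$, inequality (5) applies to every $y\in E_i$ and $t=\pm1$. It gives
$$|U_i(y\pm a_i)|\ge H/4-6\tau\sqrt H\ge H/8.$$
Apply Lemma 8 to the sets $\{|U_i|\ge H/8\}$, average over $i$, and use (4). We obtain
$$\tfrac9{10}\le2\exp\big(\varepsilon-H/(512\tau^2)\big)+\tfrac12 .$$
Hence $H\le512\tau^2(\varepsilon+\ln5)$. ∎

**The test forest for counting.** Take $\eta=1/2$ and $n\ge64$, so that $h\ge4$. Let $I=[N]$, $b=8$ and $H=\lfloor h/3\rfloor$. Let $\mathcal P_k$ consist of the nodes of level $h-3k$. At least five of any eight siblings are far from $i$, so (3) shows that this is a test forest. By the choice of $h$ and by Lemma 9,
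$$H=\Theta(L),\qquad Q\le C\,\mathbb E\|Z\|^p.\tag{6}$$

## 4 Proof of Lemma 2

**The decoder.** Say that a node $B$ is *marked in $y$* if $|T_B(y)|\ge1/6$. Define
$$\omega_B(y)=\begin{cases}1&\text{if }B\text{ is marked},\\ \beta&\text{if }B\text{ is an unmarked leaf},\\ 1/4&\text{otherwise}.\end{cases}$$
Add an extra vertex above the $r$ roots, and give it $\omega=1$. For a leaf $B$, put $Y_B=\omega_B$. For any other vertex $B$, put
$$\sigma_B=\sum_{B'\text{ child of }B}Y_{B'},\qquad Y_B=\omega_B\min\{1,\sigma_B\}=\frac{\omega_B\,\sigma_B}{\max\{1,\sigma_B\}}.$$
All these quantities are functions of $y$, and $0<Y_B\le1$. Define
$$F_i=\omega_{\{i\}}\prod_B\frac{\omega_B}{\max\{1,\sigma_B\}},$$
where $B$ ranges over the proper ancestors of $\{i\}$, including the extra vertex.

Stop this product at a vertex $B$ and sum over the leaves $i$ below $B$. By induction, the result is $Y_B$. At the extra vertex, this gives $\sum_iF_i\le1$, which is property 1.

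**The loss at the true position.** Let $y=z+ta_i$ with $|t|\ge1/3$. By (3), a node that contains $i$ and is unmarked in $y$ must be marked in $z$. Let $k_i(z)$ be the number of nodes that contain $i$ and are marked in $z$. The product of the weights $\omega$ in $F_i(y)$ is then at least $(\beta/4)^{k_i(z)}$.

We turn to the denominators. The child of $B$ that contains $i$ has $Y\le1$, so
$$\ln\max\{1,\sigma_B(y)\}\le\sum_{B'\text{ child of }B,\ i\notin B'}Y_{B'}(y).$$
As $B$ runs over the ancestors of $\{i\}$, the nodes $B'$ on the right are exactly the maximal nodes that do not contain $i$. They partition $[N]\setminus\{i\}$.

Let $\mathcal W_i$ be the family of maximal nodes that are far from $i$. This family is a finer partition of the same set. Since $Y_B\le\sigma_B$, refining a partition cannot decrease the sum of the values $Y$. Moreover, $Y_B(y)=Y_B(z)$ for every far node $B$, by (3) applied to $B$ and its descendants. Therefore property 2 holds with
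$$c_i(z)=k_i(z)\ln\frac4\beta+\sum_{B\in\mathcal W_i}Y_B(z).$$

**Averaging the loss.** Let $m(z)$ be the total size of the nodes marked in $z$. By Lemma 9,
$$\sum_ik_i(z)=m(z)\le Cn\|z\|^p.$$

Suppose that a node $B$ other than a root belongs to $\mathcal W_i$. Then its parent is not far from $i$, which happens for at most $6|B|$ values of $i$. A root $B$ belongs to $\mathcal W_i$ for at most $N=r|B|$ values of $i$. Since $\max\{6,r\}\le4/\eta$,
$$\sum_i\sum_{B\in\mathcal W_i}Y_B(z)\le\frac4\eta\,\Xi,\qquad\text{where }\ \Xi=\sum_{\text{nodes }B}|B|\,Y_B(z).$$

The marked nodes contribute at most $m(z)$ to $\Xi$, and the unmarked leaves at most $\beta N$. An unmarked node $B$ with children $B'$ and $B''$ satisfies
$$|B|\,Y_B\le\tfrac14|B|\,(Y_{B'}+Y_{B''})=\tfrac12\big(|B'|\,Y_{B'}+|B''|\,Y_{B''}\big).$$
Such nodes therefore contribute at most $\Xi/2$ in total. It follows that $\Xi\le2m(z)+2\beta N$. Since $N\ge n/2$, property 3 follows. ∎

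## 5 Proof of the Bounds on Continual Counting

### 5.1 Upper Bounds

For $\varepsilon\le L/2$, known mechanisms attain (1). If $u=L$, use Fact 7. Otherwise, release $R(Rx+g)$ with $\tau^2=2u/\varepsilon^2$, and use Fact 6 and (2).

For larger $\varepsilon$, we first treat short streams.

**Lemma 11.** *Let $1\le m\le n$ and $\varepsilon'>0$. Put $\mu=me^{-\varepsilon'}$ for bits and $\mu=mL^\kappa e^{-\varepsilon'}$ for reals. If $\mu\le1/36$, there is an online $(\varepsilon',0)$-DP mechanism for streams of length $m$ whose error is $O(\mu)$ for bits and $O(\mu^{p/(p+1)})$ for reals. For $p=2$, this bounds the expected squared error in every round.*

*Proof.* For bits, flip each bit independently with probability $1/(1+e^{\varepsilon'})$ and release the prefix sums. In every round, the error is at most the total number $W$ of flips, and $\mathbb EW^p\le\mu+\mu^2$.

For reals, let $A$ and $R$ denote their leading $m\times m$ submatrices. Set
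$$\tau=\frac{\mu^{1/(p+1)}}{L^\kappa}\le1,\qquad\lambda=\frac{3e^{-\varepsilon'}}\tau=\frac{3\mu^{p/(p+1)}}m\le\frac12 .$$

> **Algorithm 1 (Factorization mechanism with jumps).**
> 1. Sample $g\sim N(0,\tau^2\gamma I_m)$.
> 2. Independently for each $i$, sample $K_i\ge0$ with $\Pr[K_i=k]=(1-\lambda)\lambda^k$. Let $\zeta_i$ be the sum of $K_i$ independent uniform variables on $[-2,2]$.
> 3. In round $j$, release the $j$-th coordinate of $Ax+Rg+A\zeta$.

*Accuracy.* As in (2), the Gaussian part has error $O((\tau L^\kappa)^p)=O(\mu^{p/(p+1)})$. The $\zeta_i$ are independent and centered, and both $\mathbb E|\zeta_i|$ and $\mathbb E\zeta_i^2$ are $O(\lambda)$. So $A\zeta$ has error $O(m\lambda)=O(\mu^{p/(p+1)})$.

*Privacy.* The output equals $A(x+R^{-1}g+\zeta)$. Let $f$ be the density of $R^{-1}g+\zeta$. It suffices to show that $f(y+ae_i)\ge e^{-\varepsilon'}f(y)$ for all $y$, all $i$ and all $|a|\le1$.

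The density of $R^{-1}g$ is proportional to $\exp(-\|Ry\|_2^2/(2\tau^2\gamma))$. Since $\cosh\ge1$ and $\|Re_i\|_2^2\le\gamma$, this density satisfies the following inequality. Hence so does $f$, which is a mixture of its translates:
$$f(y+te_i)+f(y-te_i)\ge2e^{-t^2/(2\tau^2)}f(y).$$

Conditioned on $K_i\ge1$, the variable $\zeta_i$ is distributed as an unconditioned copy of itself plus one more uniform variable. Therefore
$$f(y)\ge\frac\lambda4\int_{-2}^2f(y+te_i)\,dt .$$
Apply this at the point $y+ae_i$, and note that $[a-2,a+2]\supseteq[-\tau,\tau]$. We get
$$f(y+ae_i)\ge\frac\lambda4\int_{-\tau}^\tau f(y+te_i)\,dt\ge\frac{\lambda\tau}4f(y)\int_{-1}^1e^{-t^2/2}dt\ge\frac{5\lambda\tau}{12}f(y)\ge e^{-\varepsilon'}f(y).\qquad∎$$

*Proof of the upper bounds for $\varepsilon\ge L/2$.* Let $\mu_0$ be the value of $\mu$ for $m=n$ and $\varepsilon'=\varepsilon$. If $\mu_0\le1/36$, Lemma 11 gives error $O(\Psi)=O(\ln(1+\Psi))$.

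Otherwise, put
$$s=1+\ln(36\mu_0),\qquad k=\lceil e^{2s}\rceil,\qquad\varepsilon_1=\min\{s,\varepsilon/2\}.$$
Then $s=\Theta(\ln(1+\Psi))$. Also $s=O(L)=O(\varepsilon)$, so $\varepsilon_1=\Theta(s)$.

Cut the stream into at most $k$ segments of length $\lceil n/k\rceil$, padding the last with zeros. Run the binary mechanism on the segment totals with budget $\varepsilon_1$. On the first $m=\lceil n/k\rceil-1$ items of each segment, if there are any, run the mechanism of Lemma 11 with budget $\varepsilon-\varepsilon_1$. The lemma applies because $\mu\le\mu_0e^s/k\le1/36$. In each round, release the estimate for the completed segments plus the estimate for the current incomplete segment.

An item affects one segment total and at most one copy of the mechanism of Lemma 11. The combined mechanism is therefore $(\varepsilon,0)$-DP.

By Fact 7, the binary mechanism contributes error $O(s)$. For $p=2$, the incomplete segment contributes $O(1)$ in each round.

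For $p=1$, we must take a maximum over the segments. The Gaussian parts consist of at most $n$ variables of standard deviation $O(\tau L)=O(L^{-1/2})$, so they contribute $O(1)$. The number $W$ of flips or jumps in one segment satisfies $\mathbb E(3/2)^W\le e$. For jumps, this holds because $\mathbb E(3/2)^{K_i}\le1+2\lambda$ and $m\lambda\le1/2$. So the expected maximum of $W$ over $k$ segments is $O(1+\ln k)=O(s)$. ∎

### 5.2 Lower Bounds

A mechanism for a larger domain restricts to a smaller one, so it suffices to consider $\mathcal D=\{0,1\}$ and $\mathcal D=[0,1]$.

**Proposition 12.** *Let $n\ge64$ and $\delta\le1/2$. Every $(\varepsilon,\delta)$-DP counting mechanism with error $V$ satisfies $\Psi\le CVe^{CV}$. Consequently, $V\ge c\ln(1+\Psi)$.*

*Proof.* The second claim follows from the first, because $xe^x\le e^{2x}-1$ for $x\ge0$.

Let $Z$ be as in Lemma 8, so that $\mathbb E\|Z\|^p\le V$. Apply Lemma 2 with $\eta=1/2$ and $\beta=1$. Let $J$ be uniform on $[N]$ and independent of $Z$. By Markov's inequality, there is a number $\theta=e^{-C(1+V)}$ such that $e^{-c_J(Z)}\ge\theta$ with probability at least $19/20$.

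Put $v_0=1/(20\cdot28^2)$. Let $G=\mathbb R^n$ if $V\ge v_0$, and let $G=\{y:\|y\|\ge1/28\}$ otherwise. In both cases, $\Pr[Z\in G]\le V/v_0$.

In the second case, each of the events $\|Z\|<1/28$ and $n-J+1\ge n/20$ has probability at least $19/20$. The latter event implies $\|a_J\|/3\ge1/(3\sqrt{20})>1/14$. When both occur, $Z+ta_J\in G$ for all $|t|\ge1/3$.

Define $S_i=G\cap\{F_i\ge\theta\}$. Every vector lies in at most $1/\theta$ of these sets. In both cases, we have shown that
$$\Pr\big[Z+ta_J\in S_J\text{ for all }|t|\ge\tfrac13\big]\ge\frac{17}{20},\qquad\sum_i\Pr[Z\in S_i]\le\frac V{v_0\theta}.\tag{7}$$

*Bits.* Apply Lemma 8 to each $S_i$ and average over $i$. This gives
$$\frac{17}{20}\le\frac{e^\varepsilon V}{v_0\theta N}+\frac12 .$$
Since $N\ge n/2$, we conclude that $\Lambda\le CVe^{CV}$. In particular, $V>0$ for every domain.

*Reals.* By (6), we may apply Lemma 10(1) with $\tau=(CV/H)^{1/p}$. Let $E_i$ be the resulting sets, and put
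$$\Delta=48\tau/\sqrt H=O(V^{1/p}L^{-\kappa}).$$
Choose $K\ge1/(6\Delta)$ points $t_1,\dots,t_K\in[1/3,2/3]$ at mutual distance at least $2\Delta$. Define
$$S_{ij}=S_i\cap\big((E_i+t_ja_i)\cup(E_i+(t_j-1)a_i)\big).$$
For fixed $i$, the sets $E_i+t_ja_i$ are pairwise disjoint, and so are the sets $E_i+(t_j-1)a_i$. Hence $\sum_{i,j}\Pr[Z\in S_{ij}]\le2V/(v_0\theta)$.

With probability at least $3/4$, the event in (7) occurs and $Z\in E_J$. In that case, $Z+t_ja_J$ and $Z+(t_j-1)a_J$ both lie in $S_{Jj}$, for every $j$. Apply Lemma 8 to $S_{ij}$ with $t_0=t_j$, and average over $i$ and $j$. This gives
$$\frac34\le\frac{2e^\varepsilon V}{v_0\theta NK}+\frac12 .$$
Thus $\Lambda L^\kappa\le CV^{1+1/p}e^{CV}$. Raising both sides to the power $p/(p+1)$ completes the proof. ∎

*Proof of the lower bounds in Theorems 1 and 4.* By (1), Proposition 12 settles the range $\varepsilon\ge L/2$.

Let $1\le\varepsilon\le L/2$. Here it suffices to consider bits. Proposition 12 gives $V\ge cL$, and hence $Q+H\le CV$ by (6). Lemma 10(2) then yields
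$$V\ge cL\,(L/\varepsilon)^{p/2}.\tag{8}$$
If $u<8\varepsilon$, this is the bound in (1).

Otherwise, we use group privacy, as in [DNPR10, HL26]. Let $j=\lfloor u/(4\varepsilon)\rfloor$ and $n'=\lfloor n/(2j)\rfloor$. Since $L\ge8$ and $j\le L/4$, we have $n'\ge n/(4j)\ge n/L\ge\max\{64,\sqrt n\}$.

Given a stream of $n'$ bits, replace each bit by $j$ copies of itself followed by $j$ zeros, and pad the result to length $n$. Run the given mechanism. Average its outputs over each run of $j$ zeros, and divide by $j$.

This is a $(j\varepsilon,1/2)$-DP mechanism for streams of length $n'$. By convexity, its error is at most $4V/j^p$. Since $1\le j\varepsilon\le L/4\le\frac12\ln n'$, inequality (8) applies to it. Therefore
$$V\ge c\,j^pL\Big(\frac L{j\varepsilon}\Big)^{p/2}\ge c\,L\Big(\frac{Lu}{\varepsilon^2}\Big)^{p/2}.\qquad∎$$

## 6 Optimality of Randomized Response

*Proof of Theorem 3.* For the upper bound, flip each bit independently with probability $\alpha=(1-\delta)/(1+e^\varepsilon)$, and release the prefix sums. This is $(\varepsilon,\delta)$-DP because $1-\alpha=e^\varepsilon\alpha+\delta$. The expected squared error in round $j$ is at most
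$$j\alpha+(j\alpha)^2\le(1+\Lambda)(1-\delta)\,je^{-\varepsilon}.$$
Averaging over $j$ gives the claim.

For the lower bound, take a mechanism with mean squared error $V>0$. We may assume that $V\le\Lambda$, so $V\to0$. Let $Z$ be as in Lemma 8. Apply Lemma 2 with $p=2$, $\beta=V$ and $\eta=V^{1/4}$. Then
$$\frac1N\sum_i\mathbb E\,c_i(Z)=o(1),\qquad\Pr[\|Z\|>\eta]\le\sqrt V=o(1).$$

The sets
$$S_i=\{y:\ F_i(y)>1/2,\ \|y\|\ge\|a_i\|-\eta\}$$
are pairwise disjoint. Let $\pi_i$ be the probability that both $Z+a_i$ and $Z-a_i$ lie in $S_i$. This event occurs whenever $c_i(Z)<\ln2$ and $\|Z\|\le\eta$. Hence $\sum_{i\le N}(1-\pi_i)=o(n)$.

Put $\rho_i=\max\{0,\|a_i\|-\eta\}^2\in[0,1]$. Since $\|a_i\|^2=(n-i+1)/n$ and $N\ge(1-\eta)n$, we have $\sum_{i\le N}\rho_i\ge(n+1)/2-3\eta n$. By disjointness and Lemma 8,
$$V\ge\sum_{i\le N}\rho_i\Pr[Z\in S_i]\ge e^{-\varepsilon}\sum_{i\le N}\rho_i(\pi_i-\delta)\ge e^{-\varepsilon}\Big((1-\delta)\frac{n+1}2-o(n)\Big).\qquad∎$$

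## 7 Tight Bounds on Parity Queries

We now prove Theorem 5. In this section, constants may depend on $w$ and $\eta$. The query matrix $A$ has a row for each $P\subseteq[d]$ with $|P|=w$, and a column for each $v\in\{\pm1\}^d$. Its entries are $a_v[P]=\prod_{j\in P}v_j$. The input is the histogram of the dataset.

### 7.1 Upper Bounds

The $\ell_2$-sensitivity is $\sqrt q$, so Fact 6 gives error $O(q(\varepsilon+\ln(1/\delta))/\varepsilon^2)$ when $\delta>0$. Adding independent two-sided geometric noise [GRS09] to the histogram gives error $O(2^de^{-\varepsilon})$.

It remains to achieve error $O(qd/\varepsilon^2)$ with $\delta=0$. Bounds of this type go back to Hardt and Talwar [HT10], and we include a short proof.

Let $Y=g+A\zeta$, where $g\sim N(0,(q/d)I_q)$, and the $\zeta_v$ are independent integers with $\Pr[\zeta_v=k]\propto e^{-d|k|}$. The density $f$ of $Y$ satisfies $f(y\pm a_v)\le e^df(y)$. The function
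$$t\mapsto\ln f(y+ta_v)+dt^2/2$$
is the logarithm of a mixture of exponentials, so it is convex. Comparing its values at $0$ and $\pm1$ shows that its derivative at $0$ is at most $3d/2$ in absolute value. This holds for every $y$, so $t\mapsto\ln f(y+ta_v)$ is $(3d/2)$-Lipschitz.

Adding the noise $\frac{3d}{2\varepsilon}Y$ is therefore $(\varepsilon,0)$-DP. Each coordinate of $Y$ has variance $q/d+O(1)=O(q/d)$, which gives the claimed error.

### 7.2 Lower Bound

Let $1\le\varepsilon\le(1-\eta)d\ln2$, and take a mechanism with mean squared error $V$. Restrict it to $0/1$ histograms, and let $Z$ be as in Lemma 8. For $k\ge w$, define
$$T_k(v,y)=\binom{k-1}{w-1}^{-1}\sum_{P:\ \max P=k}y_P\prod_{j\in P}v_j,$$
and put $T_k=0$ for $k<w$. This function is linear in $y$, depends only on $v_1,\dots,v_k$, and changes sign when $v_k$ is flipped. Moreover, $T_k(v,a_v)=1$ for $k\ge w$.

Choose $\xi\in(0,1/2)$ with binary entropy at most $\eta/2$ bits. For large $d$ and $k>\xi d/2$, we have $\binom{k-1}{w-1}\ge cq/d$. Distinct parities are orthogonal. So, for uniform $v$ independent of $Z$,
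$$\mathbb E\sum_{k>\xi d/2}T_k(v,Z)^2\le\frac{Cd^2}{q^2}\,\mathbb E\|Z\|_2^2\le\frac{Cd^2V}q.\tag{9}$$

**Step 1: $V\ge cq/d$.** Let $S_v$ be the set of $y$ for which some sign $\sigma$ satisfies $\sigma T_k(v,y)>0$ for all but at most $\xi d$ values of $k\in[d]$.

Fix $y$ and $\sigma$. Given $v_1,\dots,v_{k-1}$, at most one value of $v_k$ makes $\sigma T_k(v,y)$ positive. Call this the predicted value, and predict $+1$ if there is none. The vector $v$ is determined by the set of positions at which the prediction is wrong. Hence $y$ lies in at most
$$2\sum_{l\le\xi d}\binom dl\le2\cdot2^{\eta d/2}$$
of the sets $S_v$.

Suppose that $V\le cq/d$ for a small enough $c$. By Markov's inequality, the sum in (9) is at most $\xi d/2$ with probability at least $9/10$. In that case, $|T_k(v,Z)|\ge1$ for at most $\xi d/2$ values of $k>\xi d/2$. Thus both $Z+a_v$ and $Z-a_v$ lie in $S_v$. Averaging Lemma 8 over $v$ gives
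$$\tfrac9{10}\le2e^\varepsilon2^{\eta d/2-d}+\tfrac12\le2\cdot2^{-\eta d/2}+\tfrac12,$$
which is false for large $d$.

**Step 2: $V\ge cq/\varepsilon$.** Let $H=\lfloor d/2\rfloor$. Let $\mathcal P_k$ partition $\{\pm1\}^d$ according to the first $d-H+k$ coordinates. Give the cell of $\mathcal P_k$ that contains $v$ the function $T_{d-H+k}(v,\cdot)$. This is a test forest with $b=2$. By (9) and Step 1, $Q+H\le Cd^2V/q$. Lemma 10(2) now gives $d^2V/q\ge cd^2/\varepsilon$.

**Step 3: The dependence on $\delta$.** Let $u'=\min\{d,\varepsilon+\ln(1/\delta)\}$. If $u'<8\varepsilon$, Step 2 suffices. Otherwise, let $j=\lfloor u'/(4\varepsilon)\rfloor$. The mechanism $x\mapsto\mathcal M(jx)/j$ is $(j\varepsilon,1/2)$-DP and has error at most $V/j^2$. Since $j\varepsilon\le d/4\le(1-\eta)d\ln2$, Step 2 applies to it. We obtain
$$V\ge c\,\frac{jq}\varepsilon\ge c\,\frac{qu'}{\varepsilon^2}.\qquad∎$$

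## References

[BDL26] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[BS16] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[CSS11] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. STOC, 2010.

[FHU23] H. Fichtenberger, M. Henzinger, and J. Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. ICML, 2023.

[GKK+23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu. On differentially private counting on trees. ICALP, 2023.

[GRS09] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.

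[GV16] Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory*, 62(2), 2016.

[HL26] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.

[HUU23] M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA, 2023. arXiv:2211.05006.

[Upa26] J. Upadhyay. An exposition of GPT Astra's proof of lower bound on DP continual counting. arXiv:2609.28528, 2026.

[War65] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 60(309), 1965.
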